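# On the iteration counts that destabilize ADMM-based MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear model predictive control (MPC) with positive definite weights, implemented by $M$ ADMM iterations per time step as proposed by Schulze Darup and Book. We ask which $M$ give local stability when the prediction horizon is long. Suppose each time step starts from a copy of the previous iterate. We first show that one iteration is stabilizing for every penalty parameter once the horizon exceeds a threshold that depends on the system and the weights. We then show that this guarantee extends to no other fixed $M$. For a given penalty parameter, the possible sets of destabilizing iteration counts are exactly the finite subsets of $\{2,3,\dots\}$. For cold starts, they are exactly the finite subsets of $\{3,4,\dots\}$. The examples are single-input delay lines of large order with weights arbitrarily close to the identity.

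## 1 Introduction

Model predictive control (MPC) of a linear system requires the solution of a quadratic program (QP) at every sampling instant. On fast or inexpensive hardware, the solver is often stopped after a fixed number of iterations. The solver then becomes part of the feedback loop, and stability has to be established for system and solver together [4]. A common solver in this setting is the alternating direction method of multipliers (ADMM) [3].

Schulze Darup and Book [1] extended the single-iteration scheme of [2] to $M$ ADMM iterations per time step. They showed that the closed loop is linear near the origin, so that local stability is decided by a matrix $S_M$. For $M=1$, they proved that $S_M$ is Schur stable if the penalty parameter $\rho$ is sufficiently small [1, Prop. 6]. Their benchmark suggests that more is true, since $S_M$ was Schur stable for all 27 combinations of $\rho$, $M$, and warm start considered there.

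Later work guarantees stability for sufficiently large $M$. This was done for gradient methods in [5] and for a different ADMM splitting in [6], in both cases with the previous iterate as warm start and with active constraints. These bounds leave open what happens for smaller $M$. Warm starts that shift the prediction and append a stabilizing input can be treated by the cost-decrease argument of [7], but that argument does not apply to copied iterates. On the negative side, global stability is undecidable even for exact constrained MPC [8]. That result does not concern the linear regime, where exact MPC is the linear quadratic regulator (LQR).

In this paper, we determine for which $M$ the restriction to small $\rho$ can be removed. We consider the copy update of [1] and the cold start, and we assume positive definite weights and a sufficiently long horizon.

- One iteration with the copy update is locally stabilizing for every stabilizable system and every $\rho>0$. With cold starts, the same holds for one and for two iterations (Proposition 3).
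- For a given $\rho$, any finite set of the remaining iteration counts is exactly the set of destabilizing counts for some single-input system (Proposition 4).
- Instability can also be arranged on any compact range of $\rho$ and for any finitely many of these counts at once (Proposition 5).

For example, there is a system for which the copy update is stabilizing with $M=1$ and every $\rho$, but destabilizing with every $M\in\{2,\dots,1000\}$ and every $\rho\in[1,100]$. Both statements hold for all sufficiently long horizons.

The proofs identify the ADMM iterates with Taylor sums of an LQR solution with respect to a complex shift of the weights. The examples then exploit the classical fact that a small change of a spectral density can cause a large change in the phase of its spectral factor (see, e.g., [9]). They are existence results, and we give no bound on the system order.

Section 2 recalls the scheme, and Section 3 describes its unstable eigenvalues for long horizons. Section 4 contains the guarantees. The examples are stated in Section 5 and constructed in Section 6. Section 7 concludes.

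### Notation

The imaginary unit is $\mathrm i$, and matrix norms are spectral norms. We write $\mathcal W$ for the Banach algebra of complex power series $a(\zeta)=\sum_{j\ge0}a_j\zeta^j$ with $\|a\|:=\sum_j|a_j|<\infty$. The same notation is used for matrix coefficients. The Fourier coefficients of a $2\pi$-periodic function $g$ are $\hat g_l$.

## 2 Background on real-time ADMM and its linear regime

We consider $x(k+1)=Ax(k)+Bu(k)$ with $x\in\mathbb R^n$, $u\in\mathbb R^m$, and box constraints that contain the origin in their interior. The stage cost is $x^\top Qx+u^\top Ru$. The terminal weight $P$ is the stabilizing solution of the algebraic Riccati equation.

**Assumption 1.** The pair $(A,B)$ is stabilizable, and $Q$ and $R$ are positive definite.

This assumption holds throughout. It is slightly stronger than the one in [1], where $Q$ may be semi-definite.

For the horizon $N$, we collect the predictions in $z=(\hat u(0),\hat x(1),\dots,\hat u(N-1),\hat x(N))$. The QP then reads

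$$\min_{z\in\mathcal Z}\ \tfrac12z^\top Hz\quad\text{s.t.}\quad Gz=Fx,\qquad H:=2\operatorname{diag}(R,Q,\dots,R,Q,R,P),$$

where $\mathcal Z$ is a box and $Gz=Fx$ encodes the dynamics. For $\rho>0$, one ADMM iteration is

$$
\begin{aligned}
y^{(j+1)}&=\arg\min_{Gy=Fx}\ \tfrac12y^\top Hy+\tfrac\rho2\big\|y-z^{(j)}+\mu^{(j)}/\rho\big\|^2,\\
z^{(j+1)}&=\operatorname{proj}_{\mathcal Z}\big(y^{(j+1)}+\mu^{(j)}/\rho\big),\\
\mu^{(j+1)}&=\mu^{(j)}+\rho\big(y^{(j+1)}-z^{(j+1)}\big).
\end{aligned}
$$

The first step is linear, say $y^{(j+1)}=Lx+T(z^{(j)}-\mu^{(j)}/\rho)$. In the notation of [1], $L=E_{12}F$ and $T=\rho E_{11}$.

After $M\ge1$ iterations, the input $u=C_uz^{(M)}$ is applied, where $C_u$ selects $\hat u(0)$. The next time step starts from $D_zz^{(M)}$ and $D_\mu\mu^{(M)}$. We allow any $D_\mu$ and consider

$$D_z=\gamma I,\qquad\gamma=1\ \text{(copy update)}\quad\text{or}\quad\gamma=0\ \text{(cold start)}.$$

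Near the origin of the augmented state $(x,z^{(0)},\mu^{(0)})$, the projections have no effect and the multipliers vanish after one iteration [1, Sect. 4]. Up to zero eigenvalues, the closed-loop dynamics are then given by

$$S_M:=\begin{pmatrix}A+BC_uL_M&BC_uT^M\\ \gamma L_M&\gamma T^M\end{pmatrix},\qquad L_M:=\sum_{j=0}^{M-1}T^jL.\tag{1}$$

The augmented origin is locally asymptotically stable if and only if $S_M$ is Schur stable. For given $A,B,Q,R,\rho$, and $\gamma$, we call $M$ *destabilizing* if $S_M$ fails to be Schur stable for infinitely many horizons $N$.

We use two standard facts about the LQR under Assumption 1 (see [10, Ch. 4] for the dual statements). First, the Riccati recursion converges to $P$ from every positive semi-definite terminal weight. Second, for $m=1$, Schur stable $A$, and $v(s):=s(I-sA)^{-1}B$, the LQR gain $K$ satisfies the return difference identity

$$R+v(s)^*Q\,v(s)=(R+B^\top PB)\,|1-Kv(s)|^2\qquad\text{for }|s|=1.\tag{2}$$

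## 3 A characteristic function for long horizons

Let the columns of $Z$ be an orthonormal basis of $\ker G$, and let $\bar H:=Z^\top HZ$. The eigenvalues of $\bar H$ lie in an interval $[\underline h,\overline h]\subset(0,\infty)$ that is independent of $N$. Eliminating the equality constraint gives

$$T=\rho Z(\bar H+\rho I)^{-1}Z^\top,\qquad\|T\|\le\frac{\rho}{\rho+\underline h}<1.\tag{3}$$

Let $Y_N(0)x$ be the minimizer of $z^\top Hz$ subject to $Gz=Fx$. By the choice of $P$, it consists of the first $N$ steps of the LQR trajectory. Hence $\|Y_N(0)\|$ is bounded uniformly in $N$. On the connected domain $\Omega:=(\mathbb C\cup\{\infty\})\setminus[-\overline h,-\underline h]$, we define the holomorphic functions

$$Y_N(\omega):=\big(I-\omega Z(\bar H+\omega I)^{-1}Z^\top\big)Y_N(0),\qquad K_N(\omega):=C_uY_N(\omega).\tag{4}$$

For finite $\omega$, the relation $Z^\top HY_N(0)=0$ implies

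$$GY_N(\omega)=F,\qquad Z^\top(H+\omega I)Y_N(\omega)=0.\tag{5}$$

Thus, for real $\omega\ge0$, the vector $Y_N(\omega)x$ is the optimal unconstrained trajectory when $\frac\omega2I$ is added to $Q$, $R$, and $P$. The next lemma shows that the limiting gains are stabilizing for complex $\omega$ as well.

**Lemma 1.** *As $N\to\infty$, the functions $K_N$ converge locally uniformly on $\Omega$ to a holomorphic function $K$. For real $\omega\ge0$, $K(\omega)$ is the LQR gain for the weights $Q+\frac\omega2I$ and $R+\frac\omega2I$. Moreover, $A+BK(\omega)$ is Schur stable for every $\omega\in\Omega$.*

*Proof.* By (4), $Y_N$ is bounded on compact subsets of $\Omega$, uniformly in $N$. For real $\omega\ge0$, convergence of the Riccati recursion shows that $K_N(\omega)$ tends to the stated LQR gain. It also shows that, for fixed $k$, the block of $Y_N(\omega)$ belonging to $\hat x(k)$ tends to $(A+BK(\omega))^k$. By Vitali's theorem and the identity theorem, both limits hold locally uniformly on all of $\Omega$. Consequently,

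$$\sum_{k=1}^\infty\|(A+BK(\omega))^kx\|^2\le\sup_N\|Y_N(\omega)x\|^2<\infty$$

for all $x\in\mathbb C^n$ and $\omega\in\Omega$. This implies Schur stability. ∎

To connect these gains with ADMM, let $|\zeta|<1+\underline h/\rho$ and $y=Y_N(\rho-\rho\zeta)x$. By (5), we have $Gy=Fx$ and $Z^\top((H+\rho I)y-\rho\zeta y)=0$. These are the optimality conditions of the first ADMM step with $z^{(j)}-\mu^{(j)}/\rho$ replaced by $\zeta y$. Hence $y=Lx+\zeta Ty$, and

$$K_N(\rho-\rho\zeta)=\sum_{j=0}^\infty\zeta^j\,C_uT^jL.\tag{6}$$

For $|s|\le1$ and $a\in\mathcal W$, we now define

$$\Lambda_{M,s}[a]:=\sum_{j=0}^\infty(\gamma s)^{\lfloor j/M\rfloor}a_j,\qquad0^0:=1.$$

This expression is jointly continuous in $(s,a)$, and it satisfies

$$\Lambda_{M,s}[1]=1,\qquad|\Lambda_{M,s}[a]|\le\|a\|,\qquad|\Lambda_{M,s}[a]-a(1)|\le2\sum_{j\ge M}|a_j|.\tag{7}$$

The last bound tends to zero as $M\to\infty$, uniformly on compact subsets of $\mathcal W$. Finally, we introduce the characteristic function

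$$\chi_{M,N}(s):=\det\big(I-sA-sB\,\Lambda_{M,s}[K_N(\rho-\rho\zeta)]\big),$$

and we define $\chi_M$ in the same way with $K$ in place of $K_N$. Both functions are holomorphic for $|s|<1$, continuous for $|s|\le1$, and real for real $s$.

**Lemma 2.** *The following statements hold.*

1. *For $0<|s|\le1$, the number $1/s$ is an eigenvalue of $S_M$ if and only if $\chi_{M,N}(s)=0$.*
2. *As $N\to\infty$, we have $\chi_{M,N}\to\chi_M$, uniformly in $|s|\le1$, in $M$, and in $\rho$ from a compact subset of $(0,\infty)$.*
3. *For fixed $\rho$, only finitely many $M$ are destabilizing.*

*Proof.* By (3), $I-\gamma sT^M$ is invertible. Taking a Schur complement in (1) yields

$$\det(I-sS_M)=\det(I-\gamma sT^M)\,\det\big(I-sA-sBC_u(I-\gamma sT^M)^{-1}L_M\big).$$

Since $(I-\gamma sT^M)^{-1}L_M=\sum_j(\gamma s)^{\lfloor j/M\rfloor}T^jL$, the first claim follows from (6).

For $\rho\le\overline\rho$ and $|\zeta|\le1+\underline h/(2\overline\rho)$, the points $\rho-\rho\zeta$ lie in a compact subset of $\Omega$. Lemma 1 and Cauchy's estimates therefore give $K_N(\rho-\rho\zeta)\to K(\rho-\rho\zeta)$ in $\mathcal W$, uniformly in $\rho$. Together with (7), this proves the second claim.

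By (7), $\chi_M(s)$ tends uniformly to $\det(I-sA-sBK(0))$ as $M\to\infty$. This limit has no zero with $|s|\le1$. Hence the third claim follows from the first two. ∎

## 4 Iteration counts that are always stabilizing

**Proposition 3.** *For every $(A,B,Q,R)$ satisfying Assumption 1, there is an $N_0$ such that the following holds for all $N\ge N_0$ and all $\rho>0$. With the copy update, $S_1$ is Schur stable. With the cold start, $S_1$ and $S_2$ are Schur stable.*

*Proof.* The set $\{\operatorname{Re}\omega\ge0\}\cup\{\infty\}$ is compact in $\Omega$. By Lemma 1, $A+BK_N(\omega)$ is Schur stable on this set for all large $N$. For $M=1$, we have $\Lambda_{1,s}[a]=a(\gamma s)$ and thus

$$\chi_{1,N}(s)=\det\big(I-s\,(A+BK_N(\rho-\rho\gamma s))\big).\tag{8}$$

Since $\operatorname{Re}(\rho-\rho\gamma s)\ge0$ for $|s|\le1$, this function has no zero in the closed disc. By Lemma 2, $S_1$ is Schur stable for both updates.

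It remains to treat $M=2$ and $\gamma=0$. By (1) and (6), the relevant matrix is $A+B(K_N(\rho)-\rho K_N'(\rho))$. The functions $\omega K_N'(\omega)$ are holomorphic on $\Omega$, vanish at $0$ and $\infty$, and converge locally uniformly to $\omega K'(\omega)$. By Lemma 1 and compactness of $[0,\infty]$, it suffices to show that $A+B(K(\rho)-\rho K'(\rho))$ is Schur stable for $0<\rho<\infty$.

To this end, we interpret the second iteration as a damped step of Hewer's policy iteration [11]. Write $K=K(\rho)$, $S=A+BK$, and $\Delta=-\rho K'(\rho)$. Let $P_1$ and $P_2$ solve

$$P_1=Q+K^\top RK+S^\top P_1S,\qquad P_2=\tfrac\rho2(I+K^\top K)+S^\top P_2S.$$

Then $\Pi:=P_1+P_2$ is the Riccati solution for the shifted weights, so

$$(R+\tfrac\rho2I)K+B^\top\Pi S=0.\tag{9}$$

We differentiate the sum of the two Lyapunov equations with respect to $\rho$. The terms containing $K'$ cancel by (9), which leaves $\rho\Pi'=P_2$. Differentiating (9) then gives

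$$W\Delta=\tfrac\rho2K+B^\top P_2S=-(RK+B^\top P_1S),\qquad W:=R+\tfrac\rho2I+B^\top\Pi B.$$

It follows that

$$Q+(K+\Delta)^\top R(K+\Delta)+(S+B\Delta)^\top P_1(S+B\Delta)-P_1=-\Delta^\top(2W-R-B^\top P_1B)\Delta\preceq0.$$

Since $Q$ and $P_1$ are positive definite, $S+B\Delta$ is Schur stable. ∎

**Remark 1.** The threshold $N_0$ has to depend on the system. Given $N$, take $A=2$, $B=2^{-N-2}$, and $Q=R=1$. The vector $Y_N(\infty)$ is the solution of $Gy=F$ with least norm. Comparing it with the free response gives $|K_N(\infty)|<2^{N+1}$, so $A+BK_N(\infty)>3/2$. For large $\rho$, the function (8) is therefore positive at $s=0$ and negative at $s=2/3$. Hence $S_1$ is unstable for both updates.

## 5 Iteration counts that can be destabilizing

The smallest count not covered by Proposition 3 is

$$\underline M:=2\quad\text{for the copy update},\qquad\underline M:=3\quad\text{for the cold start}.$$

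All our examples are *delay lines*, that is, single-input systems

$$x_1(k+1)=u(k),\qquad x_{l+1}(k+1)=x_l(k)\quad(1\le l<n),$$

with $R=1$. Only the order $n$ and the weight $Q$ are chosen. In the following statements, one of the two updates is fixed and $\varepsilon\in(0,\frac12)$ is arbitrary.

**Proposition 4.** *Let $\rho>0$, and let $\mathcal M$ be a finite set of integers $M\ge\underline M$. Then there are a delay line with $\|Q-I\|<\varepsilon$ and an $N_0$ such that, for all $N\ge N_0$, the spectral radius of $S_M$ is greater than one if $M\in\mathcal M$ and less than one if $M\notin\mathcal M$.*

**Proposition 5.** *Let $0<\underline\rho\le\overline\rho<\infty$ and $\overline M\ge\underline M$. Then there are a delay line with $\|Q-I\|<\varepsilon$ and an $N_0$ such that the spectral radius of $S_M$ is greater than one for all $N\ge N_0$, all $\rho\in[\underline\rho,\overline\rho]$, and all $M\in\{\underline M,\dots,\overline M\}$.*

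Lemma 2 and Propositions 3 and 4 together give a complete classification.

**Corollary 6.** *Let $\rho>0$. A set is the set of destabilizing iteration counts for some problem satisfying Assumption 1 if and only if it is a finite subset of $\{\underline M,\underline M+1,\dots\}$.*

To prepare the proofs, we compute $\chi_M$ for delay lines. Let

$$t(\zeta):=\frac1{1+(\rho-\rho\zeta)/2}=\frac{1-\tau}{1-\tau\zeta},\qquad\tau:=\frac\rho{2+\rho}.$$

The series $t\in\mathcal W$ depends continuously on $\rho$, and $\|t\|=1$. For a smooth, real, $2\pi$-periodic function $f$ with $\max|f|<1$, we define

$$\Gamma_f(s):=\sum_{k\ge1}\frac{(-1)^{k-1}}k\,t^k\sum_{l\ge1}\widehat{(f^k)}_l\,s^l=\frac1{2\pi}\int_{-\pi}^{\pi}\frac s{e^{\mathrm i\theta}-s}\log\big(1+f(\theta)t\big)\,d\theta.\tag{10}$$

This is an element of $\mathcal W$. By the Cauchy–Schwarz inequality, $\sum_{l\ge1}|\hat g_l|\le2\max|g'|$ for smooth $g$. Applying this to $g=f^k$ shows that the series converges for $|s|\le1$. It also shows that $\Gamma_f$ depends continuously on $f$ in the $C^1$ norm, uniformly in $s$ and $\rho$. The integral formula holds unless $s=e^{\mathrm i\theta}$ with $\theta$ in the support of $f$.

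**Lemma 7.** *Let $f$ be a real, even trigonometric polynomial with $\max|f|<\varepsilon$. Then there is a delay line with $\|Q-I\|<\varepsilon$ such that, for all $\rho$ and $M$,*

$$\chi_M(s)=\chi_M^f(s):=\Lambda_{M,s}\big[\exp\Gamma_f(s)\big].\tag{11}$$

*Proof.* For $n>\deg f$, let $Q-I$ be the Toeplitz matrix with entries

$$(Q-I)_{jl}=\frac{n+1}{n-|j-l|}\,\hat f_{j-l}.$$

Its symbol tends uniformly to $f$ as $n\to\infty$, so $\|Q-I\|<\varepsilon$ for large $n$.

For the delay line, $v(s)=(s,\dots,s^n)^\top$. For real $\omega\ge0$ and $s=e^{\mathrm i\theta}$, we find

$$1+\tfrac\omega2+v(s)^*\big(Q+\tfrac\omega2I\big)v(s)=(n+1)\big(1+\tfrac\omega2+f(\theta)\big).$$

The polynomial $1-K(\omega)v(s)=\det(I-sA-sBK(\omega))$ has no zero in the closed disc and equals one at $s=0$. By (2), twice the real part of its logarithm on the unit circle is $\log(1+f/(1+\omega/2))$ plus a constant. Comparing Fourier coefficients gives

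$$1-K(\rho-\rho\zeta)v(s)=\exp\Gamma_f(s)$$

for $\zeta\in[-1,1]$, and hence as an identity of power series in $\zeta$. Applying the linear functional $\Lambda_{M,s}$ and using $\Lambda_{M,s}[1]=1$ proves (11). ∎

## 6 Design of the weighting matrix

It remains to find a small $f$ for which $\chi_M^f$ has zeros in the disc for the desired $M$. We will show that, as $s$ approaches a chosen point on the unit circle, $\Gamma_f(s)$ can be made to follow any polygonal path in $\mathrm i\mathcal V$ that starts at $0$. Here, $\mathcal V$ is the real span of $t,t^2,\dots$, and $\mathcal V_d$ is the span of the first $d$ powers. We first select the path.

**Lemma 8.** *Let $\rho>0$ and $M\ge\underline M$. Let $s_0$ be a point on the unit circle that is not a root of unity, and put $X_k(\vartheta):=\Lambda_{k,s_0}[e^{\mathrm i\vartheta}]$ for $k\ge1$. Then there is a polygonal path in $\mathcal V$ from $0$ to a point $\vartheta^*$ such that no $X_k$ with $k\ne M$ vanishes on the path, and*

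$$X_M(\vartheta^*)=0,\qquad\kappa:=\Lambda_{M,s_0}\big[t\,e^{\mathrm i\vartheta^*}\big]\ne0.\tag{12}$$

*Proof.* We first solve (12) for each update.

*Copy update.* Testing on monomials shows that

$$\Lambda_{k,s_0}[a]=\sum_{\zeta^k=s_0}\alpha_\zeta\,a(\zeta),\qquad\alpha_\zeta:=\frac1k\sum_{j<k}\zeta^{-j}=\frac{1-s_0^{-1}}{k(1-\zeta^{-1})}\ne0.$$

Since $s_0$ is not a root of unity, its roots of all orders and their complex conjugates are pairwise distinct. The function $t$ is injective, does not vanish, and commutes with conjugation. By polynomial interpolation, the values of $\vartheta\in\mathcal V$ at finitely many of these roots can thus be prescribed as arbitrary complex numbers.

In particular, the $M\ge2$ numbers $w_\zeta:=\alpha_\zeta e^{\mathrm i\vartheta(\zeta)}$ with $\zeta^M=s_0$ can be any nonzero numbers. As the values $t(\zeta)$ are distinct, we can arrange $\sum w_\zeta=0$ and $\sum t(\zeta)w_\zeta\ne0$. This is (12).

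*Cold start.* Now $X_k$ is the sum of the first $k$ Taylor coefficients of $e^{\mathrm i\vartheta}$. Since $t(0)\ne0$ and $t'(0)\ne0$, finitely many Taylor coefficients $\vartheta_j$ of $\vartheta\in\mathcal V$ can be prescribed as arbitrary real numbers. We have

$$X_1=e^{\mathrm i\vartheta_0},\qquad X_2=(1+\mathrm i\vartheta_1)X_1,\qquad X_3=\big(1-\tfrac12\vartheta_1^2+\mathrm i\vartheta_1+\mathrm i\vartheta_2\big)X_1.$$

For $M=3$, take $\vartheta_1=-\vartheta_2=\sqrt2$. For $M\ge4$, take $\vartheta_1=1$ and $\vartheta_j=0$ for $2\le j\le M-3$. Then

$$\frac{X_M}{X_1}=\sum_{j<M}\frac{\mathrm i^j}{j!}+(\mathrm i-1)\vartheta_{M-2}+\mathrm i\vartheta_{M-1},$$

which vanishes for suitable real $\vartheta_{M-2}$ and $\vartheta_{M-1}$.

In both cases, $\operatorname{Re}(X_k/X_1)\ge\frac12$ for all $k<M$. For $M\ge4$, this holds because these real parts are partial sums of the series for $\cos1$. Hence $\kappa=(1-\tau)\sum_{j<M}\tau^jX_{M-j}\ne0$.

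*The path.* Every $\vartheta\in\mathcal V$ satisfies $|e^{\mathrm i\vartheta(1)}|=1$. By (7), there are an integer $k_0\ge M$ and a convex open neighborhood $\mathcal U\subset\mathcal V$ of the segment $[0,\vartheta^*]$ on which $|X_k|\ge\frac12$ for all $k>k_0$. Choose $d$ so large that $\vartheta^*\in\mathcal V_d$ and that all values or coefficients entering $X_1,\dots,X_{k_0}$ can be prescribed within $\mathcal V_d$.

We now perturb $\vartheta^*$ within $\mathcal U\cap\mathcal V_d$ so that $X_k(\vartheta^*)\ne0$ for all $k\ne M$. For the copy update, we vary the values at the roots of order $k\ne M$, $k\le k_0$. For the cold start, we use

$$\partial X_k/\partial\vartheta_j=\mathrm iX_{k-j}\qquad(j<k)\tag{13}$$

and vary $\vartheta_M,\dots,\vartheta_{k_0-1}$ in turn. Neither operation affects (12).

For the copy update, let $\mathcal U':=\mathcal U\cap\mathcal V_d$. Each $X_k$ with $k\le k_0$ has a derivative of real rank two on this set. For the cold start, let $\mathcal U':=\mathcal U\cap\mathcal V_d\cap\{\vartheta_1>0\}$. Here, $X_1$ and $X_2$ never vanish, and (13) with $j=k-1$ and $j=k-2$ gives rank two for $3\le k\le k_0$.

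In both cases, the zeros of the $X_k$ with $k\ne M$ form finitely many closed submanifolds of codimension two in the convex open set $\mathcal U'$. Their complement is open and connected, hence polygonally connected. It contains $\vartheta^*$ and points arbitrarily close to $0$. By (7), no $X_k$ vanishes for $\|\vartheta\|<\log2$, so the path can be extended to $0$. ∎

We next describe the functions $f$. A *bump* is a smooth real function $b$ supported in $[1,2]$ or in $[-2,-1]$ whose *size* $\max|b'|$ is at most $\frac12$. The size also bounds $\max|b|$. For $\xi=0$ or $\operatorname{Im}\xi>0$, let

$$\Phi_b(\xi):=\frac1{2\pi\mathrm i}\int\frac{\log(1+b(r)t)}{r-\xi}\,dr\ \in\mathcal W.$$

For a list of bumps $b_1,\dots,b_J$, we write $\Sigma_j:=\sum_{l\le j}\Phi_{b_l}(0)$, with $\Sigma_0=0$.

**Lemma 9.** *Let $\mathcal P$ be a polygonal path in $\mathcal V$ from $0$ to $\vartheta^*$, and let $\beta>0$. Then there is a finite list of bumps of size less than $\beta$ such that every $\Sigma_j$ is within $\beta$ of $\mathrm i\mathcal P$ and the last sum is within $\beta$ of $\mathrm i\vartheta^*$.*

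*Proof.* Fix a nonzero bump $\psi\ge0$ supported in $[1,2]$. For small $\eta\ge0$, the bumps $b(r)=\eta\psi(\mp r)$ satisfy $\Phi_b(0)=\pm\mathrm i\Psi(\eta)$, where

$$\Psi(\eta)=\sum_{k\ge1}c_k\eta^kt^k,\qquad c_k=\frac{(-1)^{k-1}}{2\pi k}\int\psi(r)^k\,\frac{dr}r\ne0.$$

Finite differences isolate the powers of $t$:

$$\sum_{l=0}^k(-1)^{k-l}\binom kl\Psi(l\eta)=k!\,c_k\eta^kt^k+O(\eta^{k+1}).$$

Let $w=\sum_{k\le d}w_kt^k$ be the increment along one edge of $\mathcal P$, and let $\nu$ be a large integer. For each $k$, choose $\eta$ with $k!\,|c_k|\eta^k=|w_k|/\nu$, and use the finite difference with the appropriate sign. This gives a list of bumps whose length is bounded independently of $\nu$. Their sizes are $o(1)$ as $\nu\to\infty$, and their values $\Phi_b(0)$ add up to $\mathrm iw/\nu+o(1/\nu)$.

Repeat this list $\nu$ times. The partial sums stay within $o(1)$ of the segment $[0,\mathrm iw]$, and the total is $\mathrm iw+o(1)$. Concatenating these lists over the edges of $\mathcal P$ proves the claim. ∎

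A *cluster* is a list of bumps $b_1,\dots,b_J$ together with a *center* $s_0=e^{\mathrm i\theta_0}$, where $0<\theta_0<\pi$. For finitely many clusters with distinct centers and small $\delta>0$, we define

$$f_\delta(\theta):=\sum_{\text{clusters}}\ \sum_{j=1}^Jb_j\Big(\frac{|\theta|-\theta_0}{\delta^{2j}}\Big),\qquad|\theta|\le\pi.$$

The summands have disjoint supports, and the periodic extension of $f_\delta$ is smooth and even.

**Lemma 10.** *Fix the clusters, and let $|s|\le1$ with $\operatorname{Im}s\ge0$. As $\delta\to0$, the following statements hold uniformly in $s$ and $\rho$.*

1. *If $s$ has distance at least $\delta$ from all centers, then $\Gamma_{f_\delta}(s)=O(\delta)$.*
2. *If $|s-s_0|<\delta$ for a cluster whose bumps have size at most $\eta$, then $\|\Gamma_{f_\delta}(s)-\Sigma_j\|\le4\eta+O(\delta)$ for one of its sums $\Sigma_j$.*
3. *For each cluster, $\Gamma_{f_\delta}(s_0e^{\mathrm i\delta^{2J}\xi})\to\Sigma_{J-1}+\Phi_{b_J}(\xi)$, locally uniformly for $\operatorname{Im}\xi>0$.*

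*Proof.* Since the supports are disjoint, (10) is a sum of contributions of single rescaled bumps. The mirror images at negative $\theta$ stay away from the upper half-disc and contribute $O(\delta^2)$. Consider the bump $b_j$ of a cluster, and let $\ell:=\delta^{2j}$ be its width. There are three cases.

If $|s-s_0|\ge\delta^{2j-1}$, the kernel in (10) is $O(\delta^{1-2j})$ on the support. The contribution is thus $O(\delta)$.

If $|s-s_0|\le\delta^{2j+1}$, write $s=s_0e^{\mathrm i\ell\xi}$ with $\xi=O(\delta)$, and substitute $\theta=\theta_0+\ell r$. Then

$$\frac{s\,d\theta}{e^{\mathrm i\theta}-s}=\frac{\ell\,dr}{e^{\mathrm i\ell(r-\xi)}-1}=\Big(\frac1{\mathrm i(r-\xi)}+O(\ell)\Big)dr,\tag{14}$$

so the contribution is $\Phi_{b_j}(0)+O(\delta)$.

In the remaining case, we use that every smooth $g$ supported in an arc of length $\ell\le1$ satisfies

$$\sum_{l\ge1}|\hat g_l|\le2\ell\max|g'|.$$

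Indeed, use $|\hat g_l|\le\ell^2\max|g'|$ for $l\le1/\ell$, and use Cauchy–Schwarz and Parseval for $l>1/\ell$. We apply this bound to the powers of the rescaled bump in the series (10). The contribution is then at most $2\eta\sum_{k\ge1}2^{1-k}=4\eta$ in norm.

The intervals $(\delta^{2j+1},\delta^{2j-1})$ are disjoint, so at most one bump falls under the remaining case. The bumps of the second case form an initial part of the list. This proves the first two claims. For the third, the bumps $b_1,\dots,b_{J-1}$ fall under the second case, and (14) applies to $b_J$ with the given $\xi$. ∎

*Proof (of Prop. 4).* We construct one cluster for each $M\in\mathcal M$. The centers are distinct and are not roots of unity.

*Step 1: Choice of the clusters.* Fix a nonzero bump $\psi_0$ such that

$$\varphi(\xi):=\frac1{2\pi\mathrm i}\int\frac{\psi_0(r)}{r-\xi}\,dr$$

vanishes at $\xi=\mathrm i$. This imposes only two real linear conditions on $\psi_0$. The function $\varphi$ is not identically zero, since $2\operatorname{Re}\varphi$ is the Poisson integral of $\psi_0$. Hence there is a circle $\mathcal C$ around $\mathrm i$ in the upper half-plane on which $\varphi\ne0$.

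For $M\in\mathcal M$ and its center $s_0$, take the path $\mathcal P$ and its endpoint $\vartheta^*$ from Lemma 8. For a small $\eta\in(0,\varepsilon)$, take $b_1,\dots,b_{J-1}$ from Lemma 9 with $\beta=\eta^2$, and append $b_J:=\eta\psi_0$. On $\mathcal C$, we have $\Phi_{b_J}(\xi)=\eta\varphi(\xi)t+O(\eta^2)$. By (12),

$$g(\xi):=\Lambda_{M,s_0}\big[\exp\big(\Sigma_{J-1}+\Phi_{b_J}(\xi)\big)\big]=\eta\kappa\varphi(\xi)+O(\eta^2).$$

For sufficiently small $\eta$, we therefore obtain

$$|g(\xi)-\eta\kappa\varphi(\xi)|<|\eta\kappa\varphi(\xi)|\qquad\text{for all }\xi\in\mathcal C.\tag{15}$$

Next, there is a $\sigma>0$, independent of $\eta$, such that

$$|\Lambda_{k,s}[e^\Gamma]|\ge\sigma\quad\text{whenever}\quad k\ne M,\quad|s|\le1,\quad|s-s_0|<\sigma,\quad\operatorname{dist}(\Gamma,\mathrm i\mathcal P)<\sigma.\tag{16}$$

For large $k$, this follows from (7). For the finitely many other $k$, it follows from Lemma 8 and compactness of $\mathcal P$. Since $\|\Phi_{b_J}(0)\|\le\eta$, all sums $\Sigma_0,\dots,\Sigma_J$ are within $2\eta$ of $\mathrm i\mathcal P$. We fix $\eta$ such that (15) holds and $7\eta<\sigma$.

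*Step 2: Choice of $\delta$.* We define $\chi_M^{f_\delta}$ by the right-hand side of (11). By the third part of Lemma 10, for small $\delta$, inequality (15) remains true when $g(\xi)$ is replaced by

$$\chi_M^{f_\delta}\big(s_0e^{\mathrm i\delta^{2J}\xi}\big).$$

This function is holomorphic in the upper half-plane. By Rouché's theorem, it has a zero inside $\mathcal C$. Thus $\chi_M^{f_\delta}$ has a zero with $0<|s|<1$ for every $M\in\mathcal M$.

Now let $k\notin\mathcal M$ and $\operatorname{Im}s\ge0$. Within distance $\delta$ of a center, the second part of Lemma 10 and (16) give $|\chi_k^{f_\delta}(s)|\ge\sigma$, with the $\sigma$ of that cluster. Elsewhere, the first part and (7) give $\chi_k^{f_\delta}(s)=1+O(\delta)$. The lower half-disc follows by conjugation, because $f_\delta$ is real and even. We can hence fix $\delta$ such that $|\chi_k^{f_\delta}|$ is also bounded away from zero on the closed disc, uniformly in $k\notin\mathcal M$.

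*Step 3: Choice of the system and the horizon.* Approximate $f_\delta$ in $C^1$ by a real, even trigonometric polynomial $f$ with $\max|f|<\varepsilon$. For a sufficiently good approximation, the strict inequalities (15) and the uniform lower bound carry over from $\chi^{f_\delta}$ to $\chi^f$. Take the delay line from Lemma 7. By the second part of Lemma 2, both properties also hold for $\chi_{k,N}$ for all large $N$. Rouché's theorem and the first part of Lemma 2 complete the proof. ∎

*Proof (of Prop. 5).* For every $\rho_0\in[\underline\rho,\overline\rho]$ and $M\in\{\underline M,\dots,\overline M\}$, construct a cluster as in Step 1. Keep its bumps and the comparison function $\eta\kappa\varphi$ fixed. The function $g$ depends continuously on $\rho$ and on the center. Hence (15) holds for all $\rho$ in a compact neighborhood of $\rho_0$ and for all centers in a small arc.

For each $M$, finitely many of these neighborhoods cover $[\underline\rho,\overline\rho]$. We retain the corresponding clusters and choose distinct centers in their arcs. The limit in Lemma 10, the approximation of $f_\delta$, and the limit in Lemma 2 are all uniform for $\rho\in[\underline\rho,\overline\rho]$. We can therefore choose $\delta$, then $f$, and then $N_0$ such that all retained inequalities (15) hold on their neighborhoods with $g(\xi)$ replaced by $\chi_{M,N}(s_0e^{\mathrm i\delta^{2J}\xi})$, for every $N\ge N_0$. Rouché's theorem and Lemma 2 then yield an eigenvalue of $S_M$ outside the closed unit disc. ∎

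**Remark 2.** In these examples, $A$ is nilpotent, $\|A\|\le1$, $\|B\|=1$, and $Q$ and $R$ are within $\varepsilon$ of the identity. By (3), each iteration in the linear regime contracts the error by a factor of at most $\rho/(\rho+2-2\varepsilon)$. Proposition 5 shows that these bounds alone determine no threshold above which all $M$ are stabilizing. There is no conflict with bounds of the type given in [5, 6], which involve further quantities such as $\|P\|$. For a delay line, $\|P\|$ grows with the order.

## 7 Conclusions and outlook

We studied local stability of real-time ADMM with positive definite weights and long horizons. For the copy update, the smallness condition on $\rho$ in [1, Prop. 6] can be dropped for one iteration per time step, but for no other number of iterations. For cold starts, it can be dropped for exactly one and two iterations. Apart from these guarantees, the only general restriction on the destabilizing counts at a given $\rho$ is that there are finitely many. In particular, adding an iteration to a stable implementation can make it unstable.

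Several questions remain open. First, our examples use many widely separated frequency scales, and the unstable eigenvalues we exhibit lie close to the unit circle. The smallest system order at which the effect occurs is unknown to us. Second, Proposition 3 gives no value for $N_0$, so it does not by itself certify the short horizon used in the benchmark of [1]. Third, the shifted updates of [1] are not covered, since the reduction in Lemma 2 uses that $D_z$ is a multiple of the identity.

## References

[1] M. Schulze Darup and G. Book. On closed-loop dynamics of ADMM-based MPC. In *Recent Advances in Model Predictive Control*, pp. 107–134, Springer, 2021. Numbering as in arXiv:1911.02641.

[2] M. Schulze Darup, G. Book, and P. Giselsson. Towards real-time ADMM for linear MPC. In *Proc. European Control Conference*, 2019.

[3] J. L. Jerez, P. J. Goulart, S. Richter, G. A. Constantinides, E. C. Kerrigan, and M. Morari. Embedded online optimization for model predictive control at megahertz rates. *IEEE Trans. Autom. Control*, 59(12), 2014.

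[4] M. Diehl, R. Findeisen, F. Allgöwer, H. G. Bock, and J. P. Schlöder. Nominal stability of real-time iteration scheme for nonlinear model predictive control. *IEE Proc. Control Theory Appl.*, 152(3), 2005.

[5] D. Liao-McPherson, T. Skibik, J. Leung, I. Kolmanovsky, and M. M. Nicotra. An analysis of closed-loop stability for linear model predictive control based on time-distributed optimization. *IEEE Trans. Autom. Control*, 67(5):2618–2625, 2022.

[6] A. Srikanthan, A. Karapetyan, V. Kumar, and N. Matni. Closed-loop analysis of ADMM-based suboptimal linear model predictive control. arXiv:2409.11351, 2024.

[7] P. O. M. Scokaert, D. Q. Mayne, and J. B. Rawlings. Suboptimal model predictive control (feasibility implies stability). *IEEE Trans. Autom. Control*, 44(3):648–654, 1999.

[8] J. Löfberg. The global asymptotic stability problem for linear MPC is undecidable. arXiv:2609.09930, 2026.

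[9] B. Jacob and J. R. Partington. On the boundedness and continuity of the spectral factorization mapping. *SIAM J. Control Optim.*, 40(1), 2001.

[10] B. D. O. Anderson and J. B. Moore. *Optimal Filtering*. Prentice-Hall, 1979.

[11] G. A. Hewer. An iterative technique for the computation of the steady state gains for the discrete optimal regulator. *IEEE Trans. Autom. Control*, 16(4), 1971.
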